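# Concurrent Learning Reproduces Small-Batch SGD at the Optimal Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Large batches shorten training, but they change the model that is learned, and test accuracy often suffers. Concurrent adversarial learning (Liu et al., 2022) reduces this loss with perturbations computed from stale weights, so that two dependent gradient computations can run together. We ask whether stale perturbations can remove the loss entirely, by running all the dependent steps of small-batch SGD together. For smooth convex losses the answer is yes. Consider $N$ steps of SGD with learning rate $\eta$ and mean curvature at most $\lambda$. We give an algorithm, Concurrent SGD (ConSGD), that computes this same trajectory to any accuracy in $\tilde O(1+\sqrt{\eta\lambda N})$ parallel rounds. It uses only $\tilde O(N)$ gradients and vector operations, and it allows any data order and any number of epochs. The speedup is therefore nearly linear up to batch size $\sqrt{N/(\eta\lambda)}$, whereas the linear scaling rule diverges beyond $2/(\eta\lambda)$. A lower bound shows that the number of rounds is optimal, up to logarithms, at every batch size. We also give an extension to nonconvex losses.

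## 1 Introduction

Data parallelism turns more processors into a larger batch. This is useful only if the trained model remains as good as the one that small-batch SGD would have produced, and beyond some batch size it does not (Keskar et al., 2017; Goyal et al., 2017). Much of the work on large-batch training looks for a learning rate rule, an optimizer or a regularizer that postpones this point.

Liu et al. (2022) use an adversarial perturbation as the regularizer. An attack must normally finish before the weight update can start. Their method, ConAdv, computes the attack from stale weights, so the two gradients can be evaluated concurrently. Combined with data augmentation, it scales ResNet-50 training to a batch size of 96K. Their theorem concerns stationary points, and they leave the generalization of large-batch training open.

How large can the batch be if we allow no loss at all? We study the strongest form of this question, in which the parallel method must return the weights that small-batch SGD would have returned on the same examples. Such a method inherits the test loss and the implicit bias of SGD on every instance.

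Staleness suggests an approach. SGD is a chain of $N$ dependent gradient computations, and we may evaluate all of them at once, each at a stale guess of its input. There are two obstacles. First, errors are amplified along the chain, so the plain iteration needs about $\eta\lambda N$ rounds. Second, each round costs as much as the whole sequential run.

We overcome both with one device. The weights are averaged over rounds at every dyadic time scale, and gradient differences are sampled at the same scales. The averaging makes the chain stable, and it leaves enough slack at each scale to pay for the sampling variance.

Our contributions are as follows.

- We show that an SGD trajectory on smooth convex losses can be computed in $\tilde O(1+\sqrt{\eta\lambda N})$ rounds with $\tilde O(N)$ total work (Theorem 1). In the worst case, this replaces $N$ sequential steps by $\tilde O(\sqrt N)$ rounds. To our knowledge, no polynomial speedup with nearly linear work was known for general smooth convex losses in an arbitrary order.
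- We determine the optimal number of rounds at batch size $B$. Up to logarithms, it is $N/B+\sqrt{\eta\lambda N}$ (Corollary 1 and Theorem 2).
- For nonconvex losses, we obtain a weaker guarantee that holds window by window. It applies up to batch size about $1/(\eta\sqrt{\lambda\mu})$, where $\mu\le\lambda$ measures negative curvature and Hessian noise (Theorem 3).

## 2 Background

### 2.1 Large-Batch Training

The linear scaling rule multiplies the learning rate by the batch size (Goyal et al., 2017). For least squares, its speedup saturates at a batch size set by the top curvature (Jain et al., 2018; Ma et al., 2018). Accelerated mini-batch methods tolerate larger batches (Cotter et al., 2011; Woodworth & Srebro, 2021), but they match only the worst-case error bound of SGD. Individual instances can behave very differently. In linear regression, tuned full-batch gradient descent can have polynomially larger risk than SGD (Wu et al., 2025).

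### 2.2 Perturbed and Corrected Gradients

ConAdv perturbs the inputs, while sharpness-aware minimization perturbs the weights (Foret et al., 2021). Geiping et al. (2022) use a related penalty to bring full-batch training close to SGD in experiments. For Gaussian data models, Lovig (2026) corrects full-batch descent with terms from approximate message passing, so that the training error tracks the test error asymptotically. These methods do not recover the SGD iterates.

### 2.3 Parallel Evaluation of Sequential Algorithms

Picard iteration and Parareal (Lions et al., 2001) update a whole trajectory at once. Picard iteration is the basis of several parallel samplers (Shen & Lee, 2019; Anari et al., 2024). Their round bounds are linear in the product of the Lipschitz constant and the time horizon, which corresponds to $\eta\lambda N$ here. Newton-type variants require Jacobians (Lim et al., 2024). Parallel schemes that preserve the output of SGD are known for sparse updates (Pan et al., 2016) and for updates that are linear in the weights (Maleki et al., 2017).

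We borrow several tools. Averaging with extrapolation is a standard route to acceleration (Nesterov, 1983; Chambolle & Pock, 2011; Lan & Zhou, 2018). Paying for variance with a pull toward an anchor point is due to Allen-Zhu (2017). Our estimator is a form of nested variance reduction (Zhou et al., 2018) and of randomized multilevel Monte Carlo (Rhee & Glynn, 2015). The telescoping inequality in Appendix A.1 is a multiplier inequality in the sense of Zames & Falb (1968).

## 3 Proposed Algorithm

We first explain where the linear scaling rule and plain staleness stop working. We then present ConSGD and its analysis.

### 3.1 Can a Larger Learning Rate Replace Small Batches?

Let $\ell_1,\dots,\ell_N:\mathbb R^d\to\mathbb R$ be the losses of the examples, or small batches, in the order in which SGD visits them. An example appears once for every visit. Given learning rates $\eta_i$, put $f_i=\eta_i\ell_i$. Starting from a fixed $\theta_1$, the target trajectory is

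$$\theta_{i+1}=\theta_i-\nabla f_i(\theta_i),\qquad i=1,\dots,N. \tag{1}$$

In one *round* with *batch size* $B$, an algorithm chooses up to $B$ pairs $(i,y)$ and then receives the gradients $\nabla\ell_i(y)$. Different examples may be evaluated at different weights.

Take $\ell_i(\theta)=\lambda\theta^2/2$ and $\eta_i=\eta$. Under the linear scaling rule, each round multiplies $\theta$ by $1-B\eta\lambda$. The rule diverges when $B>2/(\eta\lambda)$, so it needs at least $\eta\lambda N/2$ rounds.

### 3.2 Stale Perturbations in the Distributed Setting

Picard iteration breaks the dependencies in (1) by using the gradients of the previous round:

$$y_i^{t+1}=\theta_1-\sum_{j<i}\nabla f_j(y_j^t)=y_{N+1}^{t+1}+\sum_{j\ge i}\nabla f_j(y_j^t). \tag{2}$$

The second form shows the link with ConAdv. Example $i$ sees the shared weights $y_{N+1}^{t+1}$, perturbed by an ascent step along stale gradients. This step removes the influence of example $i$ and of all later examples.

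On the quadratic above, starting from $y_i^0=\theta_1$, we get $y_{N+1}^t=\theta_1\sum_{k\le t}\binom Nk(-\eta\lambda)^k$. These terms keep growing until $k$ is of order $\eta\lambda N$. Plain staleness therefore meets the same limit as linear scaling.

### 3.3 Concurrent SGD for Large-Batch Training

Let $\lambda$ be the curvature bound in Assumption 1 below, and put

$$a_i=\eta_i\lambda\le1,\qquad H=\sum_{i=1}^N a_i\le N.$$

For a constant learning rate, $H=\eta\lambda N$. Let $T=2^K$ be the smallest power of two satisfying the first two conditions below, and define $\beta$ by the third:

$$T\ge512(K+1),\qquad T^2\ge4096(K+1)H,\qquad \beta=\frac{T}{8(K+1)}.$$

Thus $\beta\ge64$. Cut $1,\dots,N$ greedily into maximal blocks of consecutive steps with $\sum a_i\le\beta/32$. The first index of a block is its *head*. Every block but the last has total greater than $\beta/64$, so the number of blocks is

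$$M\le1+64H/\beta\le T/4. \tag{3}$$

For $1\le t\le T$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put

$$\pi(t)=t-2^{\nu(t)},\qquad p_t=\min\{1,\,2^{\nu(t)+2}/\beta\}.$$

**Algorithm 1: ConSGD.** Set all $x_i$ and $z_i$ to $\theta_1$. Repeat the following *stage* $S$ times, then return $x_1,\dots,x_{N+1}$.

For $t=0,1,\dots,T$, perform steps 1–3.

1. **Perturb.** Set $y_i^0=z_i$. For $t\ge1$, with the convention $v_i^{-1}=v_i^0$, set
$$y_i^t=\frac{2v_i^{t-1}-v_i^{t-2}+\beta\sum_{k=0}^{\nu(t)}y_i^{t-2^k}}{1+\beta(\nu(t)+1)}. \tag{4}$$

2. **Evaluate concurrently.** Set $\hat g_i^0=\nabla f_i(z_i)$. For $t\ge1$, draw independent coins $\xi_i^t\sim\mathrm{Bernoulli}(p_t)$ and set
$$\hat g_i^t=\hat g_i^{\pi(t)}+\frac{\xi_i^t}{p_t}\Big(\nabla f_i(y_i^t)-\nabla f_i(y_i^{\pi(t)})\Big). \tag{5}$$
No gradient is computed when $\xi_i^t=0$.

3. **Aggregate.** Set $u_1^t=\theta_1$ and $u_{i+1}^t=v_i^t-\hat g_i^t$, where
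$$v_i^t=\begin{cases}u_i^t& i\text{ is not a head},\\ x_i& i\text{ is a head and }t=0,\\ (u_i^t+v_i^{t-1})/2& i\text{ is a head and }t\ge1.\end{cases} \tag{6}$$

End the stage with $x_i\leftarrow\frac1T\sum_{t=1}^Tu_i^t$ and $z_i\leftarrow\frac1T\sum_{t=1}^Ty_i^t$.

The points in (4) depend only on earlier rounds, so all gradients in (5) can be evaluated together. Step 3 is a parallel prefix computation. Most of these vectors never need to be formed explicitly (Appendix A.3).

A difference sampled at lag $2^k$ stays in use for $2^k$ rounds, and it is drawn with probability about $2^k/\beta$. Its accumulated variance thus has weight about $\beta$ at every scale. The averaging in (4) supplies a negative term of the same weight at each scale.

### 3.4 Convergence Analysis

**Assumption 1.** The $\ell_i$ are independent random differentiable functions with $\mathbb E\|\nabla\ell_i(\theta)\|^2<\infty$ and $\mathbb E\nabla\ell_i=\nabla\mathcal L_i$. Each $\mathcal L_i$ is convex and has a $\lambda$-Lipschitz gradient, where $\lambda>0$.

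**Assumption 2.** For some $L\ge\lambda$, we have $0<\eta_i\le1/L$ and, for all $x,y$,

$$\mathbb E\|\nabla\ell_i(x)-\nabla\ell_i(y)\|^2\le2L\big(\mathcal L_i(x)-\mathcal L_i(y)-\langle\nabla\mathcal L_i(y),x-y\rangle\big).$$

This inequality holds whenever each $\ell_i$ is convex and $L$-smooth. Two cases are of particular interest.

- *Any data order.* Deterministic losses are independent. After conditioning on the order, the assumptions cover cyclic training and random reshuffling for any number of epochs, with $\lambda=L$.
- *Independent sampling.* If examples are drawn independently from a data set or a population, $\lambda$ is the curvature of the mean loss. It can be smaller than $L$ by a factor of the dimension.

Write $F_i=\eta_i\mathcal L_i$ and $D_i(x,y)=F_i(x)-F_i(y)-\langle\nabla F_i(y),x-y\rangle$. The assumptions give

$$\|\nabla F_i(x)-\nabla F_i(y)\|^2\le2a_iD_i(x,y),\qquad \mathbb E\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2D_i(x,y). \tag{7}$$

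Fix a stage with input $(x,z)$. In the following definitions, $t$ ranges over $1,\dots,T$:

$$U_i=\sum_t\mathbb E\|u_i^t-\theta_i\|^2,\qquad V_i=\sum_t\mathbb E\|v_i^t-\theta_i\|^2,\qquad P_i=\sum_t\mathbb E\|v_i^t-v_i^{t-1}\|^2,$$

$$A_i=\mathbb ED_i(z_i,\theta_i),\qquad Y_i=\sum_t\mathbb ED_i(y_i^t,\theta_i),\qquad E_i=\sum_t\sum_{k=0}^{\nu(t)}\mathbb ED_i(y_i^{t-2^k},y_i^t).$$

**Lemma 1.** *Under Assumptions 1 and 2, every step $i$ satisfies*

$$\sum_{t=1}^T\mathbb E\|\hat g_i^t-\nabla f_i(y_i^t)\|^2\le\frac\beta2E_i, \tag{8}$$

$$U_{i+1}+Y_i+\frac\beta2E_i\le V_i+2\beta(K+1)A_i+\frac{2a_i}\beta P_i. \tag{9}$$

The coefficient of $V_i$ in (9) is exactly one, so errors are not amplified along the chain. The last term is the price of staleness, and it can be absorbed within each block.

**Lemma 2.** *Under Assumptions 1 and 2, each stage reduces*

$$\Psi=\max\Big\{\sum_{i\le N}\mathbb ED_i(z_i,\theta_i),\ \max_{i\le N+1}\mathbb E\|x_i-\theta_i\|^2\Big\}$$

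*by at least a factor of two.*

Let $R^2=\max_i\mathbb E\|\theta_i-\theta_1\|^2$. The notation $\tilde O$ hides powers of $\log(2N/\varepsilon)$. A vector operation is an addition or a scalar multiplication in $\mathbb R^d$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $0<\varepsilon<1$. With $S=\lceil\log_2((1+H)/\varepsilon^2)\rceil$ stages, the output of Algorithm 1 satisfies*

$$\max_{i\le N+1}\mathbb E\|x_i-\theta_i\|^2\le\varepsilon^2R^2.$$

*The number of rounds and the expected number of gradient evaluations are, respectively,*

$$O\Big(\sqrt{(1+H)\log(2+H)}\,\log\frac{2+H}\varepsilon\Big)\quad\text{and}\quad O\Big(N\log^2(2+H)\log\frac{2+H}\varepsilon\Big).$$

*The remaining computation takes $\tilde O(N)$ vector operations in expectation and has parallel depth $\tilde O(1)$ per round.*

The constants are absolute. The theorem needs no strong convexity, no bound on the gradients and no regularity of the Hessian. The losses may include weight decay or random linear terms, so SGD with added noise and the unadjusted Langevin algorithm are also covered.

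## 4 Scaling Results

### 4.1 Generalization Gap

A round with $q$ gradient evaluations can be split into $\lceil q/B\rceil$ rounds of batch size $B$. Summing over rounds and applying Jensen's inequality to the error bound gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, ConSGD can be run at any batch size $B$ in*

$$\tilde O\big(1+N/B+\sqrt H\big)$$

*expected rounds. Every $G$-Lipschitz test loss $\mathcal R$ satisfies $\mathbb E|\mathcal R(x_{N+1})-\mathcal R(\theta_{N+1})|\le G\varepsilon R$.*

Since $\varepsilon$ enters the cost only through a logarithm, the gap to small-batch SGD can be made negligible on every instance. For a constant learning rate and $H\ge1$, the methods compare as follows.

| Method | Rounds | Gradients | Largest useful batch | Returns the SGD weights |
|---|---|---|---|---|
| SGD | $N$ | $N$ | $1$ | yes |
| Linear scaling | $\ge\eta\lambda N/2$ | $N$ | $\le2/(\eta\lambda)$ | no |
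| ConSGD | $\tilde O(\sqrt{\eta\lambda N})$ | $\tilde O(N)$ | about $\sqrt{N/(\eta\lambda)}$ | yes, to accuracy $\varepsilon R$ |

### 4.2 Batch Size Limit

**Theorem 2.** *Let $N,B\ge1$, $0<\eta\lambda\le1$ and $H=\eta\lambda N$. Consider any randomized algorithm that receives function values and gradients and uses at most $(N/B+\sqrt H)/100$ rounds of batch size $B$. In sufficiently high dimension, there are deterministic convex $\lambda$-smooth losses with $R>0$ on which its output $x$ satisfies*

$$\Pr\big(\|x-\theta_{N+1}\|\ge R/6\big)\ge1/2.$$

Hence Corollary 1 is optimal up to logarithms, even if only the last iterate is wanted and only to constant accuracy. The proof adapts a standard construction from parallel convex optimization (Nemirovski, 1994; Woodworth et al., 2018; Diakonikolas & Guzmán, 2020).

### 4.3 Analysis of Nonconvex Losses

Without convexity, SGD can amplify even rounding errors exponentially. We therefore measure accuracy over successive windows.

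**Theorem 3.** *Keep Assumption 1, but require only that $\mathcal L_i+\frac\rho2\|\cdot\|^2$ be convex, where $\rho\ge0$. In place of Assumption 2, suppose that the noise $n_i=\nabla\ell_i-\nabla\mathcal L_i$ satisfies*

$$\mathbb E\|n_i(x)-n_i(y)\|^2\le\sigma^2\|x-y\|^2.$$

*Let $\eta_i=\eta$, $\mu=\rho+2\eta\sigma^2>0$ and $W=\lfloor1/(\eta\mu)\rfloor$. Assume $\eta(\lambda+\mu)\le1/2$ and $N\ge W$, and cut the run into windows of $W$ steps, the last possibly shorter. Then in*

$$\tilde O\Big(N/B+\eta N\sqrt{\mu(\lambda+\mu)}\Big)$$

*expected rounds of batch size $B$, one can compute a path $x$ with $x_1=\theta_1$ and the following property. If a window starts at step $s$ and $\theta'$ is exact SGD started from $x_s$, then over that window*

$$\max_i\mathbb E\big[\|x_i-\theta_i'\|^2\mid x_s\big]\le\varepsilon^2\max_i\mathbb E\big[\|\theta_i'-x_s\|^2\mid x_s\big].$$

When $\mu\ll\lambda$, the useful batch size exceeds the linear scaling limit by a factor of order $\sqrt{\lambda/\mu}$. We do not prove that this factor is optimal.

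## 5 Conclusions

For smooth convex losses, stale perturbations let large-batch training recover the small-batch model itself. The total work stays nearly linear, and the number of rounds is optimal up to logarithms at every batch size.

The result has limits. ConSGD perturbs weights, so it does not explain the empirical gains of the input perturbations in ConAdv. It stores $\tilde O(N)$ vectors, its constants are large, and we have not tested it experimentally. Momentum and adaptive optimizers are not covered. Reducing the memory is the main step needed for practical use.

## A Appendix

### A.1 The Proof of Lemma 1

**Independence.** Let $\mathcal F_i$ be generated by $\ell_1,\dots,\ell_i$ and all coins with step index at most $i$, from every round and every stage. By induction over stages and rounds, equations (4)–(6) show that $x_i,z_i,u_i^t,v_i^t,y_i^t$ are $\mathcal F_{i-1}$-measurable and that $\hat g_i^t$ is $\mathcal F_i$-measurable. The point $\theta_i$ is also $\mathcal F_{i-1}$-measurable. All these vectors are square integrable, by (7) and Assumption 1.

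Condition on $\mathcal F_{i-1}$ and drop the index $i$. The point $\theta$ and the entire sequences $(v^t)$ and $(y^t)$ are now fixed. The function $f$ and the coins of step $i$ keep their original law. Put

$$\mathcal E=\sum_{t=1}^T\sum_{k=0}^{\nu(t)}D(y^{t-2^k},y^t),\qquad \Delta^t=v^t-v^{t-1},$$

so that $\Delta^0=0$.

**Variance.** Let $e^t=\hat g^t-\nabla f(y^t)$, and let $C(t)=\{t,\pi(t),\pi(\pi(t)),\dots\}\setminus\{0\}$. Since $e^0=0$, unrolling (5) gives

$$e^t=\sum_{s\in C(t)}\Big(\frac{\xi^s}{p_s}-1\Big)\big(\nabla f(y^s)-\nabla f(y^{\pi(s)})\big).$$

Given $f$, the summands are independent and centered. The map $\pi$ deletes the lowest nonzero binary digit, so $s\in C(t)$ exactly when $s\le t<s+2^{\nu(s)}$. Also, $2^{\nu(s)}(1/p_s-1)\le\beta/4$. By (7),

$$\sum_t\mathbb E\|e^t\|^2\le\frac\beta4\sum_{s=1}^T2D(y^{\pi(s)},y^s)\le\frac\beta2\mathcal E. \tag{10}$$

Taking expectations proves (8).

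**Averaging.** Define

$$\phi(y)=D(y,\theta),\qquad g^t=\nabla\phi(y^t)=\nabla F(y^t)-\nabla F(\theta),$$

$$Q^t=\langle g^t,y^t-\theta\rangle=D(y^t,\theta)+D(\theta,y^t).$$

Equation (4) can be rewritten as

$$v^t=y^t+\beta\sum_{k=0}^{\nu(t)}(y^t-y^{t-2^k})+\Delta^t-\Delta^{t-1}.$$

For any $s$, we have $\langle g^t,y^t-y^s\rangle=\phi(y^t)-\phi(y^s)+D(y^s,y^t)$. For each fixed $k\le K$, the differences of $\phi$ telescope over $t=2^k,2\cdot2^k,\dots,T$. Summing the $\Delta$ terms by parts, we obtain

$$\begin{aligned}\sum_t\langle g^t,v^t-\theta\rangle={}&\sum_tQ^t+\beta(K+1)\big(\phi(y^T)-\phi(z)\big)+\beta\mathcal E\\&+\langle g^T,\Delta^T\rangle-\sum_{t=1}^{T-1}\langle g^{t+1}-g^t,\Delta^t\rangle.\end{aligned}$$

Young's inequality and (7) give

$$|\langle g^{t+1}-g^t,\Delta^t\rangle|\le\frac\beta2D(y^t,y^{t+1})+\frac a\beta\|\Delta^t\|^2,\qquad |\langle g^T,\Delta^T\rangle|\le\frac\beta2\phi(y^T)+\frac a\beta\|\Delta^T\|^2.$$

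The terms $D(y^t,y^{t+1})$ occur in $\mathcal E$ with $k=0$, and $\phi\ge0$. Therefore

$$\sum_t\langle g^t,v^t-\theta\rangle\ge\sum_tQ^t+\frac\beta2\mathcal E-\beta(K+1)\phi(z)-\frac a\beta\sum_t\|\Delta^t\|^2. \tag{11}$$

**Combining the estimates.** By (1) and step 3 of the algorithm,

$$u_{i+1}^t-\theta_{i+1}=(v^t-\theta)-\big(\nabla f(y^t)-\nabla f(\theta)\big)-e^t.$$

Applying (7) in both orders and averaging gives $\mathbb E\|\nabla f(y^t)-\nabla f(\theta)\|^2\le Q^t$. Since $e^t$ is centered given $f$,

$$\mathbb E\|u_{i+1}^t-\theta_{i+1}\|^2\le\|v^t-\theta\|^2-2\langle g^t,v^t-\theta\rangle+Q^t+\mathbb E\|e^t\|^2.$$

Summing over $t$ and inserting (10) and (11) yields

$$\sum_t\mathbb E\|u_{i+1}^t-\theta_{i+1}\|^2+\sum_tQ^t+\frac\beta2\mathcal E\le\sum_t\|v^t-\theta\|^2+2\beta(K+1)\phi(z)+\frac{2a}\beta\sum_t\|\Delta^t\|^2.$$

Use $Q^t\ge D(y^t,\theta)$ and remove the conditioning. This proves (9). ∎

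### A.2 The Proof of Lemma 2

Let $h$ be a head, and let $J=\{h,\dots,m\}$ be any initial segment of its block. Write $E_J=\sum_{j\in J}E_j$, and define $A_J$ and $Y_J$ in the same way. Put $b=\beta/32$, so that $\sum_{j\in J}a_j\le b$.

**The head.** By (6), $u_h^t=v_h^t+\Delta_h^t$ for $t\ge1$. Hence

$$\|u_h^t-\theta_h\|^2=\|v_h^t-\theta_h\|^2+\big(\|v_h^t-\theta_h\|^2-\|v_h^{t-1}-\theta_h\|^2\big)+2\|\Delta_h^t\|^2.$$

Summing over $t$ and using $v_h^0=x_h$ gives

$$V_h+2P_h\le U_h+\mathbb E\|x_h-\theta_h\|^2. \tag{12}$$

**The price of staleness.** For $i\in J$ and $t\ge1$,

$$\Delta_i^t=\Delta_h^t-\sum_{h\le j<i}\delta_j^t,\qquad\text{where }\delta_j^t=\hat g_j^t-\hat g_j^{t-1}.$$

Let $\bar\delta_j^t=\mathbb E[\delta_j^t\mid\mathcal F_{j-1}]=\nabla F_j(y_j^t)-\nabla F_j(y_j^{t-1})$. The Cauchy–Schwarz inequality and (7) give

$$\sum_t\mathbb E\Big\|\sum_{h\le j<i}\bar\delta_j^t\Big\|^2\le b\sum_{j\in J}\sum_t\frac{\mathbb E\|\bar\delta_j^t\|^2}{a_j}\le2bE_J.$$

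For fixed $t$, the vectors $\delta_j^t-\bar\delta_j^t$ are martingale differences in $j$. Moreover,

$$\delta_j^t=\nabla f_j(y_j^t)-\nabla f_j(y_j^{t-1})+(e_j^t-e_j^{t-1}),$$

and the last term is centered given $\mathcal F_{j-1}$ and $f_j$. By (7) and (8),

$$\sum_t\mathbb E\Big\|\sum_{h\le j<i}(\delta_j^t-\bar\delta_j^t)\Big\|^2\le\sum_{j\in J}\sum_t\mathbb E\|\delta_j^t\|^2\le\Big(2+4\cdot\frac\beta2\Big)E_J.$$

It follows that $P_i\le3P_h+6(b+1+\beta)E_J$. Since $b=\beta/32$ and $\beta\ge64$,

$$\sum_{i\in J}\frac{2a_i}\beta P_i\le\frac3{16}P_h+\frac38(b+1+\beta)E_J\le P_h+\frac\beta2E_J. \tag{13}$$

**Summing along the trajectory.** Sum (9) over $J$, noting that $V_i=U_i$ for $i\in J\setminus\{h\}$. With (12) and (13), this gives

$$U_{m+1}+Y_J\le U_h+\mathbb E\|x_h-\theta_h\|^2+2\beta(K+1)A_J.$$

Apply this inequality to successive blocks, starting from $U_1=0$. By (3) and the definition of $\beta$, every $m\le N$ satisfies

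$$U_{m+1}+\sum_{i\le m}Y_i\le\big(M+2\beta(K+1)\big)\Psi\le\frac T2\Psi.$$

Let $(x^+,z^+)$ be the output of the stage. Convexity of the squared norm and of $D_i(\cdot,\theta_i)$ gives

$$\mathbb E\|x_i^+-\theta_i\|^2\le\frac{U_i}T\le\frac\Psi2,\qquad \sum_i\mathbb ED_i(z_i^+,\theta_i)\le\frac1T\sum_iY_i\le\frac\Psi2.\qquad∎$$

### A.3 The Proof of Theorem 1

**Accuracy.** Since $D_i(\theta_1,\theta_i)\le\frac{a_i}2\|\theta_1-\theta_i\|^2$, initially $\Psi\le(1+H)R^2$. After $S$ stages, Lemma 2 gives $\Psi\le\varepsilon^2R^2$.

**Rounds.** There are $S(T+1)$ rounds. The choice of $T$ gives $K=O(\log(2+H))$ and $T=O(\sqrt{(1+H)\log(2+H)})$.

**Gradients.** We have $\sum_{t=1}^T2^{\nu(t)}=(K+2)T/2$. In one stage, the expected number of evaluations of $\nabla f_i$ is therefore at most

$$1+2\sum_tp_t\le1+\frac{4(K+2)T}\beta=1+32(K+1)(K+2).$$

**Vector operations.** For a sequence $q=(q^t)$, let $\Phi[q]$ be the solution of (4) with $v=q$ and $y^0=0$. The map $\Phi$ is linear with scalar coefficients. If step $i$ has head $h$, then for scalars $c_t$ independent of $i$,

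$$y_i^t=c_tz_i+\Phi[v_h]^t-\Phi\Big[\sum_{h\le j<i}\hat g_j\Big]^t. \tag{14}$$

Build a balanced binary tree on each block. For a node $I$, put $G_I=\sum_{j\in I}\hat g_j$. By (5), $G_I^t$ equals $G_I^{\pi(t)}$ plus the increments sampled in $I$ at round $t$.

Define the state of $I$ after round $t$ to consist of the running sums of $G_I$ and $\Phi[G_I]$, together with their values at the times

$$t-1\qquad\text{and}\qquad 2^k\lfloor t/2^k\rfloor,\quad 0\le k\le K.$$

The state has $O(K)$ vectors. For $k\le\nu(t+1)$ we have $t+1-2^k=2^k\lfloor t/2^k\rfloor$. The state thus determines $\Phi[G_I]^{t+1}$ and $\Phi[G_I]^{\pi(t+1)}$. Together with the new increments, it also determines the next state.

In a round with no increment in $I$, the state is multiplied by an $O(K)\times O(K)$ scalar matrix that depends only on the round. Precompute the products of these matrices over all intervals of rounds. By parallel prefix, this takes $O(T^2K^3)=\tilde O(N)$ scalar operations and polylogarithmic depth. An untouched node can then be brought up to date with $O(K^2)$ vector operations.

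The interval $[h,i)$ is a union of $O(\log(2N))$ nodes. By (14), a sampled pair $(i,t)$ reads that many nodes to form its two query points. Its increment changes $O(\log(2N))$ nodes, and simultaneous increments are added up the tree in parallel. Each sampled pair therefore costs $\tilde O(1)$ vector operations.

The heads and the tree roots are updated in every round. If block $J$ has head $h$ and the next head is $h'$, then

$$v_{h'}^t=\tfrac12\big(v_h^t-G_J^t+v_{h'}^{t-1}\big).$$

Parallel prefix solves this recurrence with $O(M)$ vector operations and logarithmic depth. Over one stage, these updates cost $\tilde O(MT)=\tilde O(N)$. Finally, each new $x_i$ and $z_i$ is recovered from the running sums at $O(\log(2N))$ nodes and at the heads. Multiplying by $S$ proves the stated bounds. ∎

### A.4 The Proof of Theorem 2

Take $\theta_1=0$, and let $\tau$ be the integer bound on the number of rounds. Either $\tau B\le N/2$, or $1\le\tau\le\sqrt H/50$. In each case we use a random instance. Averaging then gives a fixed one.

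**Case 1: $\tau B\le N/2$.** Let $f_i(\theta)=-s_i\langle\mathbf e_i,\theta\rangle$, where the $\mathbf e_i$ are coordinate vectors and the $s_i$ are independent uniform signs. Then $\theta_{N+1}=\sum_is_i\mathbf e_i$ and $R=\sqrt N$.

Given the answers, the part $w$ of this sum that was never queried is symmetric and has norm at least $\sqrt{N/2}$. For any vector $c$, one of $\|c-w\|$ and $\|c+w\|$ is at least $\|w\|$. The error is thus at least $R/\sqrt2$ with probability at least $1/2$.

**Case 2: $1\le\tau\le\sqrt H/50$.** Put $m=\lfloor\sqrt{H/80}\rfloor\ge2\tau$ and $\delta=1/(40m^{3/2})$. Let $w_1,\dots,w_m$ be a uniformly random orthonormal family. For $t\le m$, define

$$h_t(\theta)=\max\Big\{\max_{k\le t}\big(\langle w_k,\theta\rangle-8k\delta\big),\ 2\|\theta\|-3\Big\},\qquad \bar h_t(\theta)=\min_w\Big\{h_t(w)+\frac{\|w-\theta\|^2}{2\delta}\Big\}.$$

The function $h_t$ is convex and $2$-Lipschitz. Hence $\bar h_t$ is convex and $(1/\delta)$-smooth, it satisfies $h_t-2\delta\le\bar h_t\le h_t$, and the minimizer in its definition lies within $2\delta$ of $\theta$. Set $\ell_i=\lambda\delta\,\bar h_m$ for all $i$.

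*The SGD iterate.* Here (1) is gradient descent on $\bar h_m$ with step $\eta\lambda\delta\le\delta$. Its standard guarantee is $\bar h_m(\theta_{N+1})\le\bar h_m(w)+\|w\|^2/(2H\delta)$ for every $w$. Taking $w=-m^{-1/2}\sum_kw_k$ gives $\bar h_m(\theta_{N+1})\le-3/(4\sqrt m)$. Consequently,

$$\langle w_k,\theta_{N+1}\rangle\le-\frac3{4\sqrt m}+10m\delta=-\frac1{2\sqrt m}\qquad\text{for all }k\le m. \tag{15}$$

Also, $\bar h_m(\theta_i)\le\bar h_m(0)\le0$ for all $i$, which gives $0<R\le2$.

*The information in a round.* Call a point $y$ *good for round $t$* if $\|y\|>4$, or if $|\langle w_k,y\rangle|\le\delta$ for all $k\ge t$. For such a point, $h_m=h_t$ on the ball of radius $2\delta$ around $y$. Indeed, in the first case the norm term dominates, and in the second case piece $t$ dominates every later piece. So $\bar h_m$ and $\bar h_t$ have the same value and gradient at $y$.

Run the algorithm against a modified oracle that answers round $t$ using $\bar h_t$. Treat its output $x$ as a query in round $\tau+1$. A query $y$ in round $t$ then depends only on $w_1,\dots,w_{t-1}$ and the algorithm's coins. Conditional on these, $\mathbb E\langle w_k,y\rangle^2\le\|y\|^2/(d-m)$ for $k\ge t$.

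By Markov's inequality and a union bound, all queries are good with probability at least

$$1-\frac{16m(\tau B+1)}{(d-m)\delta^2},$$

which exceeds $1/2$ for large $d$. On this event, the true and modified runs coincide. If $\|x\|>4$, the error is at least $2$. Otherwise, (15) gives

$$\|x-\theta_{N+1}\|^2\ge(m-\tau)\Big(\frac1{2\sqrt m}-\delta\Big)^2\ge\frac12\Big(\frac{19}{40}\Big)^2>\frac19.$$

In both cases, the error is at least $R/6$. ∎

### A.5 The Proof of Theorem 3

Process the windows in order. The starting point of a window is independent of the losses in that window. Condition on this point, translate it to the origin, and number the steps of the window from $1$.

Put $r=\eta\mu$ and $h_i=\eta\ell_i+\frac r2\|\cdot\|^2$. The function $\eta\mathcal L_i+\frac r2\|\cdot\|^2$ is $\eta(\lambda+\mu)$-smooth and $2\eta^2\sigma^2$-strongly convex. Let $\tilde D_i$ be its Bregman divergence. Separating the mean from the noise gives

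$$\mathbb E\|\nabla h_i(x)-\nabla h_i(y)\|^2\le2\eta(\lambda+\mu)\tilde D_i(x,y)+\eta^2\sigma^2\|x-y\|^2\le2\tilde D_i(x,y). \tag{16}$$

In this notation, SGD reads $\theta_{i+1}'=(1+r)\theta_i'-\nabla h_i(\theta_i')$. Define

$$c_i=(1+r)^{i-1},\qquad \psi_i=\theta_i'/c_i,\qquad \tilde f_i(\psi)=\frac{h_i(c_i\psi)}{c_ic_{i+1}}.$$

Then $\psi_{i+1}=\psi_i-\nabla\tilde f_i(\psi_i)$. The rescaling divides squared gradient differences by $c_{i+1}^2$, and it divides Bregman divergences by the smaller number $c_ic_{i+1}$. Hence (16) is preserved. The $\tilde f_i$ therefore satisfy Assumptions 1 and 2 with learning rate $1$, $L=1$ and mean curvature at most $\eta(\lambda+\mu)$.

Apply Theorem 1 and Corollary 1 with accuracy $\varepsilon/3$ and $H\le\eta(\lambda+\mu)W\le(\lambda+\mu)/\mu$. Within the window, $1\le c_i\le(1+r)^W<3$. Multiplying the output by $c_i$ thus gives the required accuracy.

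Each window takes $\tilde O\big(W/B+\sqrt{(\lambda+\mu)/\mu}\big)$ expected rounds. There are at most $2N/W\le4\eta\mu N$ windows, and summing over them proves the theorem. ∎
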